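# What an Inaccurate Model Is Worth: A Composition Law for Offline Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for model-based policy optimization usually contain a bias that persists for as long as the model is wrong. We study how much real data is needed to remove this bias while the model stays fixed. We assume a finite class containing $Q^*$, offline episodes of length $H$ that cover all policies with concentrability $C$, and a known bound on the model's one-step error at every state and action. The bound may be any hypothesis-testing profile, which includes total variation, Hellinger distance and a shift in a Gaussian mean. Each profile determines a number $D$, a KL divergence with likelihood ratios capped at $C$. We give a consistent algorithm that uses only one-step model predictions, and a lower bound for algorithms with unrestricted model access. When $\log C\gg\log H$ and $\log C\log H\ll HD\ll\sqrt H$, the two bounds match: for classes of size at most $e^H$, accuracy $H^{-2}$ takes $\exp((1+o(1))HD)$ episodes. The results are statistical, and the algorithm enumerates the value class.

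## 1 Introduction

Janner et al. (2019) observed that short model rollouts started from real states can combine the data efficiency of model-based learning with the final performance of model-free learning. Even rollouts of length one gave much of the benefit. Their analysis does not account for this, because its return bounds charge for model error whenever the model is used, however much real data is available.

This leaves a basic question open. Can a model that remains wrong make learning much easier without limiting the final policy, and by how much?

We answer this question in a setting where learning without a model is hard. The learner has exploratory offline data and a value class containing $Q^*$, with no Bellman completeness assumption. Our algorithm uses one-step model predictions to sort the real transitions, and then checks real temporal-difference errors along the sorted list. In expectation, $Q^*$ passes these checks whatever the model predicts. Model error therefore affects the amount of data needed, and introduces no bias.

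Our main contribution is a composition law for this amount. Take two transition laws that are as far apart as the model's error bound permits. Cap their likelihood ratio at $C$, and multiply $H$ independent copies. Theorems 4.1 and 4.2 bound the error from above and below in terms of such products. Corollary 4.3 identifies the minimax exponent $HD$ in the regime given in the abstract.

The table lists three cases. Its middle columns assume that $C$ and $\log|\mathcal F|$ are polynomial in $H$, with $C\ge(32H^3)^4$, and that the target accuracy is $H^{-2}$. Here $b>0$ is any constant.

| Error at every state and action | Polynomially many episodes suffice | They do not suffice | $HD$ for small error |
|---|---|---|---|
| Total variation $\epsilon_m$ | $\epsilon_m\le H^{-1-b}$ | $H\epsilon_m\to\infty$ | $2H\epsilon_m\log C$ |
| Profile of a Gaussian shift $\theta$ | $H\theta^2=O(\log H)$ | $H\theta^2/\log H\to\infty$ | $(2+o(1))H\theta^2$ |
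| Hellinger angle $\theta$ | $\theta^2\le H^{-1-b}$ | $H\theta^2\to\infty$ | $O(H\theta^2\log(C/\theta))$ |

We also show that the uniform error bound cannot be replaced by an average over visited states, which is how Janner et al. measure model error.

## 2 Related work

Dyna (Sutton, 1990), value expansion (Feinberg et al., 2018) and MBPO train on model predictions. The return bounds of Luo et al. (2019) and Janner et al. (2019) accordingly depend on model error at every sample size; see also Jiang (2024). Abbeel et al. (2006) correct an inaccurate model with on-policy trials to obtain local guarantees. Rakhsha et al. (2022) use one to accelerate value iteration without changing its fixed point.

Chen and Jiang (2019) asked whether realizability and concentrability suffice for offline learning. Foster et al. (2022) showed that they do not, and Jia et al. (2024) proved hardness of policy evaluation even from whole trajectories. Our lower bound borrows hidden state types from these works. It also borrows from Jia et al. the idea of inserting steps that the data policy rarely survives.

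Positive results add assumptions. Xie and Jiang (2021) assume a stronger form of coverage, and Zanette (2023) assumes partial completeness. We use the pairwise comparisons of Xie and Jiang, and test Bellman residuals against weight functions as in Zanette and Wainwright (2022). Li and Jiang (2026) and van der Laan et al. (2026) give recent methods for policy evaluation without completeness. The closest use of models is by Liu et al. (2025), who build Bellman tests from a list of candidate models. Their guarantees assume that the list contains the true dynamics, whereas our model is inaccurate.

Our error profiles are the trade-off functions of Dong et al. (2022), written as power curves. Composing worst-case pairs of distributions is also an idea from differential privacy (Kairouz et al., 2015). What is new here is the cap supplied by coverage, and the identification of the capped product with the sample complexity of control.

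## 3 Background

We consider an MDP with horizon $H\ge2$, a standard Borel state space, finitely many actions and rewards in $[-1,1]$. We write $x=(s,a)$ for a state-action pair and $p_h(\cdot|x)$ for the dynamics. A policy $\pi$ may depend on the history. Its expected total reward is $\eta[\pi]$, and $d_h^\pi$ is the law of $x_h$ under it. For a measure $\nu$, we write $\nu(g)=\int g\,d\nu$. The symbol $\lesssim$ hides absolute constants.

The learner receives $n\ge2$ independent episodes from a policy $\pi_D$, and we put $\mu_h=d_h^{\pi_D}$. It also has a finite class $\mathcal F$ of sequences $f=(f_1,\dots,f_H)$ with values in $[-1,1]$. Set $f_{H+1}=0$ and $V_h^f(s)=\max_a f_h(s,a)$, and let $\pi_f$ be greedy for $f$.

**(A1) Realizability.** $Q^*\in\mathcal F$.

**(A2) Concentrability.** $d_h^\pi\le C\mu_h$ for all $\pi$ and $h$, where $C\ge8$ is known.

Finally, the learner has a fixed model $\hat p$ of the dynamics, which does not predict rewards. We count only real episodes, and treat the model's predictive distributions as exactly available.

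An *error profile* is a continuous, concave, nondecreasing function $\psi:[0,1]\to[0,1]$ with $\psi(1)=1$ and $\psi(1-\psi(v))\ge1-v$.

**(A3) Model error.** For a known profile $\psi$, all $h$ and $x$, and all events $S$,
$$p_h(S|x)\le\psi(\hat p_h(S|x)),\qquad \hat p_h(S|x)\le\psi(p_h(S|x)).$$

By the last condition on $\psi$, either family of inequalities implies the other on taking complements. For example, total variation error $\epsilon_m$ corresponds to $\psi(v)=\min(1,v+\epsilon_m)$.

Two laws that are both within $\psi$ of the model are within $\varphi=\psi\circ\psi$ of each other. Let $R$ be the law on $[0,1]$ with distribution function $\varphi$. Its likelihood ratio against the uniform law is $\ell(v)=\varphi'(v)$, with $\ell(0)=\infty$. For independent $v_i\sim R$, define
$$W_k(c)=\prod_{i=1}^k\min(\ell(v_i),c),\qquad D(c)=\mathbb E\log\min(\ell(v_1),c).$$
We abbreviate $D=D(C)$ and $\bar C=CH$.

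## 4 Policy improvement without model bias

### 4.1 Model-guided Bellman tests

Let $v_0=\sup\{v:\ell(v)>\bar C\}$. For an ordered pair $f,f'\in\mathcal F$, put
$$\Delta_h=f_h-f'_h,\qquad Z_h=V_h^f-V_h^{f'}.$$
The model predicts the upper quantiles
$$\hat q_x(v)=\inf\{z\in[-2,2]:\hat p_h(Z_{h+1}>z\,|\,x)\le v\}.$$
We summarize them by
$$m_h(x)=\int_{v_0}^1\hat q_x(\psi(v))\,\ell(v)\,dv,\qquad g_h^{f,f'}=\Delta_h-m_h.\tag{1}$$
Thus $m_h$ tilts the predictions upward and discards the largest ones. For total variation error it is an unnormalized trimmed mean.

For a confidence level $\delta$, set $L=\log(12nH|\mathcal F|^3/\delta)$ and $\tau=\sqrt{L/n}$. Write $\hat{\mathbb E}$ and $\hat\mu_h$ for averages over the real episodes.

> **Algorithm 1: Model-guided Bellman testing**
>
> 1. For each ordered pair $(f,f')$, compute (1) at every logged state and action.
> 2. Let $\mathcal G_h$ consist of all sets $\{g_h^{f,f'}>z\}$ and $\{g_h^{f,f'}\ge z\}$.
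> 3. Choose $\hat f\in\mathcal F$ to minimize
> $$\operatorname{score}(f)=\max_h\max_{S\in\mathcal G_h}\frac{\big|\hat{\mathbb E}\big[\mathbf 1_S(x_h)\big(f_h(x_h)-r_h-V_{h+1}^f(s_{h+1})\big)\big]\big|}{\sqrt{\hat\mu_h(S)}+\tau}.$$
> 4. Return $\hat\pi=\pi_{\hat f}$.

**Theorem 4.1.** *Under (A1)–(A3), with probability at least $1-\delta$,*
$$\eta[\pi^*]-\eta[\hat\pi]\ \lesssim\ H^2\sqrt{\log n\cdot\max_{0\le k\le H}\mathbb E\min\Big\{1,\frac{\bar CL\,W_k(\bar C)}{n}\Big\}}.\tag{2}$$
*In particular, for every $s\in(0,1]$,*
$$\eta[\pi^*]-\eta[\hat\pi]\ \lesssim\ H^2\sqrt{\log n}\left(\frac{\bar CL}{n}\exp\Big(HD(\bar C)\big(1+2s\bar C^s\log\bar C\big)\Big)\right)^{s/2}.\tag{3}$$

*Proof.* See Appendix A.1.

The bound tends to zero for every fixed model. It guarantees improvement over $\pi_D$ as soon as it falls below the suboptimality of $\pi_D$.

The proof follows an error in $\hat f$ forward in time. At each step it can reweight the true transition, at cost $\ell$. Alternatively, the tests allow it to restart from another state in the data distribution, at cost $\bar C$. Taking the cheaper option produces the cap.

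### 4.2 Limits of model usage

The next bound applies to every use of the model, including rollouts of any length. Define
$$A=32H^3,\qquad \beta=\sqrt{\log A/\log C},\qquad K=\lceil\log_2(8n)\rceil.$$

**Theorem 4.2.** *Let $\psi$ be any profile, and suppose that $C\ge A^4$ and $K^2\le H$. Put*
$$\kappa=\Pr\Big(W_{H-K^2}(C)\ge C^\beta(2n)^{\frac{1+\beta}{1-\beta}}\Big).$$
*There are a model, a class of at most two functions, and a family of MDPs satisfying (A1)–(A3), with two actions and uniform $\pi_D$, such that the following holds. Every algorithm using $n$ episodes has, on some MDP in the family,*
$$\eta[\pi^*]-\eta[\hat\pi]\ge\frac{\kappa}{128H}\quad\text{with probability at least }\tfrac17.$$

*Proof.* See Appendix A.2.

Let $n^*$ be the minimax number of episodes needed for accuracy $H^{-2}$ with probability $0.9$, over all problems satisfying (A1)–(A3) with $\log|\mathcal F|\le H$.

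**Corollary 4.3 (Composition law).** *Let $H\to\infty$, with $C$ and $\psi$ depending on $H$. Suppose that $C\ge A^4$, that $\log C\log H=o(HD)$, and that $HD=o(\sqrt H)$. Then*
$$\Big(\frac{1-\beta}{1+\beta}-o(1)\Big)HD\ \le\ \log n^*\ \le\ \big(1+\beta^2+o(1)\big)HD.$$
*If also $\log C/\log H\to\infty$, then $\log n^*=(1+o(1))HD$.*

*Proof.* See Appendix A.3.

In the last regime, one-step predictions attain the optimal exponent, including its constant.

### 4.3 Average model error

A validation loss controls an average over states, which is weaker than (A3). The following result shows that the difference matters.

**Proposition 4.4.** *Let $\epsilon\in(0,1]$, $C\ge A^4$ and $K^2\le H/2$. There are a model, a class of two functions and a family of MDPs satisfying (A1) and (A2) with these properties.*

1. *Under every policy, the expected number of steps per episode at which $\hat p$ differs from $p$ is at most $\epsilon$.*
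2. *Every algorithm using $n$ episodes has, on some MDP in the family, suboptimality at least $\epsilon/(128H)$ with probability at least $1/7$.*

*Proof.* See Appendix A.4.

For instance, with average error $H^{-2}$, accuracy $H^{-4}$ can require $2^{\Omega(\sqrt H)}$ episodes. With uniform total variation error $H^{-2}$ and polynomial $C$, polynomially many suffice, as we show next.

## 5 Common forms of model error

Statements about polynomial sample complexity in this section assume that $C$ and $\log|\mathcal F|$ are polynomial in $H$. The negative statements also assume $C\ge A^4$ and accuracy $H^{-2}$.

Suppose that $HD(\bar C)\le H^{-b}$ for a constant $b>0$. Choose a constant $s$ with $\bar C^s\le H^{b/2}$. The exponential in (3) is then bounded, so every accuracy $\epsilon$ is reached with $\operatorname{poly}(H,1/\epsilon)$ episodes.

**Total variation.** For $\epsilon_m\le1/2$, we have $\varphi(v)=\min(1,v+2\epsilon_m)$. The ratio $\ell$ is infinite with probability $2\epsilon_m$ and equals one otherwise. Hence
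$$W_k(C)=C^{\operatorname{Bin}(k,2\epsilon_m)},\qquad D=2\epsilon_m\log C.$$
Polynomially many episodes suffice if $\epsilon_m\le H^{-1-b}$. If $H\epsilon_m\to\infty$, then $\kappa\to1$ for every polynomial $n$, so they do not. In the sharp regime of Corollary 4.3,
$$n^*=C^{(2+o(1))H\epsilon_m}.$$

**Gaussian shift.** Suppose that $p$ and $\hat p$ are Gaussian with a common covariance, and that their means are within Mahalanobis distance $\theta$. The Neyman–Pearson lemma gives $\psi(v)=\mathsf N(\mathsf N^{-1}(v)+\theta)$, where $\mathsf N$ is the standard normal distribution function. Then $\log\ell\sim\mathcal N(2\theta^2,4\theta^2)$ and $\mathbb E\ell=e^{4\theta^2}$. By (2),
$$\eta[\pi^*]-\eta[\hat\pi]\lesssim H^{5/2}e^{2H\theta^2}\sqrt{\frac{CL\log n}{n}}.$$
This gives polynomial sample complexity when $H\theta^2=O(\log H)$.

As $\theta\to0$, the cap changes $\mathbb E\log\ell$ by $O(\theta^4)$, so $D=(2+o(1))\theta^2$. Now suppose that $H\theta^2/\log H\to\infty$. Decreasing $\theta$ only shrinks the problem class, so we may also assume $\theta\to0$. Lemma B.4 and Chebyshev's inequality give $\kappa\to1$ for every polynomial $n$. This lower bound concerns all dynamics with the Gaussian profile; the hard instances are not themselves Gaussian.

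**Hellinger distance and KL divergence.** Suppose that $\int\sqrt{dp\,d\hat p}\ge\cos\theta$ at every state and action, where $\theta\le1/2$. This holds if the KL divergence in either direction is at most $\theta^2$. Data processing gives the profile
$$\psi(v)=\sin^2\min\big(\arcsin\sqrt v+\theta,\ \pi/2\big).$$
The function $\varphi$ has the same form with $2\theta$. Differentiating it gives $|\ell(v)-1|\le2\theta/\sqrt{v(1-v)}$.

The set outside $[\theta^2,1-\theta^2]$ has $R$-mass $O(\theta^2)$. Inside that interval, use $\ell\log\ell\le(\ell-1)^2+(\ell-1)$. Together these yield
$$D(c)\lesssim\theta^2\log(c/\theta).$$
Polynomially many episodes therefore suffice if $\theta^2\le H^{-1-b}$. They do not suffice if $H\theta^2\to\infty$, because total variation error $1-\cos\theta$ implies the assumed bound.

## 6 Discussion

Under realizability, coverage and a uniform error bound, a fixed inaccurate model need not limit the final policy. Its error is paid for in real data, at a price governed by a product of capped likelihood ratios. One-step predictions attain the optimal exponent in the sharp regime of Corollary 4.3.

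These results concern Algorithm 1 and do not establish convergence of MBPO itself. We have not optimized polynomial factors, and the matching lower bound stops at $HD$ of order $\sqrt H$. We leave open efficient implementation, partial coverage, and models that are close only in Wasserstein distance.

## References

- Abbeel, Quigley and Ng (2006). Using inaccurate models in reinforcement learning. ICML.
- Chen and Jiang (2019). Information-theoretic considerations in batch reinforcement learning. ICML.
- Dong, Roth and Su (2022). Gaussian differential privacy. JRSS B.
- Feinberg et al. (2018). Model-based value estimation for efficient model-free reinforcement learning. arXiv:1803.00101.
- Foster, Krishnamurthy, Simchi-Levi and Xu (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. COLT.
- Janner, Fu, Zhang and Levine (2019). When to trust your model: Model-based policy optimization. NeurIPS.
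- Jia, Rakhlin, Sekhari and Wei (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.
- Jiang (2024). A note on loss functions and error compounding in model-based reinforcement learning. arXiv:2404.09946.
- Kairouz, Oh and Viswanath (2015). The composition theorem for differential privacy. ICML.
- Li and Jiang (2026). Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.
- Liu et al. (2025). Model selection for off-policy evaluation: New algorithms and experimental protocol. arXiv:2502.08021.
- Luo et al. (2019). Algorithmic framework for model-based deep reinforcement learning with theoretical guarantees. ICLR.
- Rakhsha, Wang, Ghavamzadeh and Farahmand (2022). Operator splitting value iteration. NeurIPS.
- Sutton (1990). Integrated architectures for learning, planning, and reacting based on approximating dynamic programming. ICML.
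- van der Laan, Syrgkanis and Kallus (2026). Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.
- Xie and Jiang (2021). Batch value-function approximation with only realizability. ICML.
- Zanette (2023). When is realizability sufficient for off-policy reinforcement learning? ICML.
- Zanette and Wainwright (2022). Bellman residual orthogonalization for offline reinforcement learning. arXiv:2203.12786.

# Appendices

## A Proofs of the performance bounds

### A.1 Proof of Theorem 4.1

The claim is trivial if $\tau>1$, so assume $\tau\le1$. Work on the event of Lemma B.1. Let $\mathcal E$ denote the square root in (2).

Take $(f,f')$ to be either $(\hat f,Q^*)$ or $(Q^*,\hat f)$, and put $\pi=\pi_f$ and $g_h=g_h^{f,f'}$. The function $e_h=\Delta_h-p_hZ_{h+1}$ is the Bellman residual of $\hat f$, up to sign. Since $\pi$ is greedy for $f$,
$$Z_h(s)\le\Delta_h(s,\pi(s)).\tag{4}$$
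We will show that, for every policy $\pi^\circ$ and step $j$,
$$d_j^{\pi^\circ}(\Delta_j)\lesssim H\mathcal E.\tag{5}$$

This implies (2). Indeed, the performance difference identity and the greediness of $\hat\pi$ give
$$\eta[\pi^*]-\eta[\hat\pi]\le\sum_h\mathbb E^{\hat\pi}\big[(Q_h^*-\hat f_h)(s_h,\pi^*(s_h))+(\hat f_h-Q_h^*)(s_h,\hat\pi(s_h))\big],$$
and each of these $2H$ terms has the form (5).

**Ranks.** Let $q_x$ be the upper quantile function of $Z_{h+1}$ under $p_h(\cdot|x)$. Attach to each real transition its rank $U_h$, breaking ties at random. Then $Z_{h+1}(s_{h+1})=q_{x_h}(U_h)$ almost surely, and $U_h$ is uniform given the history through $x_h$.

Put $\rho=\varphi(v_0)$ and $\ell_0(v)=\ell(v)\mathbf 1\{v>v_0\}$, so that $\mathbb E\ell_0(U_h)=1-\rho$. Lemma B.2 gives
$$m_h(x)\le\mathbb E[\ell_0(U_h)Z_{h+1}\mid x_h=x],\qquad (p_hZ_{h+1}-m_h)(x)\le\mathbb E[\mathbf 1\{U_h\le\rho\}Z_{h+1}\mid x_h=x].\tag{6}$$

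**Branched measures.** We may assume that $\pi^\circ$ follows $\pi$ after step $j$. Let $\pi^t$ follow $\pi_D$ through step $t$, and $\pi$ afterwards. Write $M_{t,h}=\prod_{i=t}^{h-1}\ell_0(U_i)$. For $h\ge j$, define recursively
$$\nu_h(\cdot)=\mathbb E^{\pi^\circ}[M_{j,h};\,x_h\in\cdot]+\sum_{t=j}^{h-1}\mathbb E^{\pi^t}\big[w_t^*(x_t)\mathbf 1\{U_t\le\rho\}M_{t+1,h};\,x_h\in\cdot\big].\tag{7}$$
Here $w_h=d\nu_h/d\mu_h$, which exists and is bounded by (A2). The function $w_h^*$ is its rearrangement along $g_h$ from Lemma B.3.

By induction, $\nu_h$ has mass $(1-\rho)^{h-j}+\sum_t\rho(1-\rho)^{h-t-1}=1$. Also $\nu_j=d_j^{\pi^\circ}$.

Using Lemma B.3, then (6) and (4),
$$\begin{aligned}
\nu_h(\Delta_h)&=\nu_h(g_h)+\nu_h(m_h)\\
&\le\mu_h(w_h^*e_h)+\mu_h\big(w_h^*(p_hZ_{h+1}-m_h)\big)+\nu_h(m_h)\\
&\le\mu_h(w_h^*e_h)+\nu_{h+1}(\Delta_{h+1}).
\end{aligned}$$
The last term is read as zero when $h=H$. Therefore
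$$d_j^{\pi^\circ}(\Delta_j)\le\sum_{h\ge j}\mu_h(w_h^*e_h).\tag{8}$$

**Composition.** Let $\Phi$ be convex and nondecreasing on $[0,\infty)$ with $\Phi(0)=0$. Put $\chi(w)=\Phi(w)/w$, with $\chi(0)=0$. We claim that
$$\mu_h(\Phi(w_h))\le\mathbb E\,\chi\big(\bar C\,W_{h-j}(\bar C)\big).\tag{9}$$
We use induction on $h$, for all such $\Phi$ at once.

Each term of (7) has the form $\mathbb E^{\pi'}[Y;\,x_h\in\cdot]$ with $Y\ge0$. Its density is $w=C\lambda\,\mathbb E^{\pi'}[Y|x_h]$, where $\lambda=C^{-1}\,dd_h^{\pi'}/d\mu_h\in[0,1]$. Convexity and $\Phi(0)=0$ give
$$\Phi(Hw)\le\lambda\,\mathbb E^{\pi'}[\Phi(\bar CY)\mid x_h].$$
Integrating against $\mu_h$,
$$H^{-1}\mu_h(\Phi(Hw))\le\mathbb E^{\pi'}[Y\chi(\bar CY)].$$

There are at most $H$ terms in (7), and $\Phi(\sum w)\le H^{-1}\sum\Phi(Hw)$. Hence
$$\mu_h(\Phi(w_h))\le\mathbb E[M_{j,h}\chi(\bar CM_{j,h})]+\sum_{t=j}^{h-1}\rho\,\mathbb E\big[M_{t+1,h}\,w_t^*(x_t)\,\chi(\bar CM_{t+1,h}w_t^*(x_t))\big],$$
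where $x_t\sim\mu_t$ is independent of $M_{t+1,h}$.

For fixed $M>0$, the map $w\mapsto w\chi(\bar CMw)$ is convex, nondecreasing and zero at zero. Lemma B.3 and the induction hypothesis therefore bound the $t$-th summand by
$$\rho\,\mathbb E\big[M_{t+1,h}\,\chi\big(\bar C\cdot W_{t-j}(\bar C)\cdot\bar C\cdot M_{t+1,h}\big)\big],$$
with $W_{t-j}$ independent of $M_{t+1,h}$.

Now index the draws on the right of (9) by $j,\dots,h-1$. A draw from $R$ lies in $[0,v_0]$ with probability $\rho$, and then contributes the factor $\bar C$. Elsewhere it has density $\ell_0$ and contributes the factor $\ell_0$. The displayed bound is thus the part of the expectation in (9) on which $t$ is the last index with a draw in $[0,v_0]$. The term involving $M_{j,h}$ is the part with no such index. Summing proves (9).

**Statistical error.** Choose $\Phi(w)=\int_0^w\min(1,\tau^2t)\,dt$, so that $\chi(w)\le\min(1,\tau^2w)$. Put $\alpha(t)=\mu_h(w_h>t)$ and
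$$I=\mu_h(\Phi(w_h))=\int_0^\infty\min(1,\tau^2t)\,\alpha(t)\,dt.$$
Since $\mu_h(w_h)=1$, Jensen's inequality and $\Phi(w)\le w$ give $\tau^2/2\le I\le1$.

The function $\alpha\mapsto\min(\alpha,\tau\sqrt\alpha)$ is concave. Lemmas B.1 and B.3 therefore give
$$\mu_h(w_h^*e_h)\lesssim\int_0^\infty\min\big(\alpha(t),\tau\sqrt{\alpha(t)}\big)\,dt.$$
The range $t\le1$ contributes at most $\tau\le\sqrt{2I}$. The range $1<t\le\tau^{-2}$ contributes at most $\sqrt{I\log\tau^{-2}}$, by Cauchy–Schwarz. The remaining range contributes at most $I\le\sqrt I$.

By (9), it follows that $\mu_h(w_h^*e_h)\lesssim\sqrt{I\log n}\le\mathcal E$. With (8), this proves (5) and hence (2).

Finally, (3) follows from $\min(1,y)\le y^s$, independence of the draws, and Lemma B.4. ∎

### A.2 Proof of Theorem 4.2

Put $T=C^\beta=A^{1/\beta}$. Since $\beta\le1/2$, we have $2A\le T\le C$.

**Three laws.** Let $P$, $\hat P$ and $R$ be the laws on $[0,1]$ with distribution functions $v$, $\psi(v)$ and $\varphi(v)$. Concavity of $\psi$ gives $\hat P(S)\le\psi(P(S))$ for every event $S$. The quantile map $u\mapsto\inf\{v:\psi(v)\ge u\}$ sends $P$ to $\hat P$, and $\hat P$ to $R$. Hence $R(S)\le\psi(\hat P(S))$ as well. Both $P$ and $R$ are therefore within $\psi$ of $\hat P$ in the sense of (A3).

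**Positions.** Consider a process that occupies a *start* position at step 1, and then alternates between *gates* and *trials*, beginning with a gate. It carries a weight $G$, initially 1.

- A gate lasts $K$ steps.
- Each step of a trial draws a number $v\in[0,1]$. Let $\Lambda$ be the product of $\ell(v)$ over the current trial, with $0\cdot\infty=0$.
- The trial ends as soon as $\Lambda\ge T$. The weight is then multiplied by $\min(\Lambda,C)/A\ge2$.
- If $G\ge2n$ at the end of a gate, the next position is *final*, and the process stops there.

A position $y$ records the current step and the whole past of this process. Its *level* is the number of completed trials. Let $u_h$ be the law of the position at step $h$ when all draws come from $R$, restricted to gate positions.

We also need a *mixed process*. At the beginning of each trial it selects $P$ with probability $1/(2H)$, and $R$ otherwise, and it uses that law throughout the trial. Before each draw it is killed with probability $1/H$. This is a Markov process on positions, because the next draw follows the posterior mixture of $P$ and $R$ given the draws of the current trial.

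Let $\bar V(y)$ be $1/H$ times the probability that the mixed process, started at $y$, reaches a final position by step $H$. For a trial position $y$ and $J\in\{P,R\}$, define
$$r_J(y)=H\Big(\bar V(y)-\big(1-\tfrac1H\big)\mathbb E_{v\sim J}\bar V(yv)\Big)\in[-1,1],\tag{10}$$
where $yv$ is the position after drawing $v$. By the recursion for $\bar V$, the posterior average of $r_J(y)$ is zero.

**The MDPs.** An instance is specified by a sign $\sigma\in\{\pm1\}$ and a partition of a fixed set of tags into classes $\mathcal T_{-1},\dots,\mathcal T_H$. Each class has size $N=2(n+1)^2$.

The states are pairs $(y,i)$ of a position and a tag, waiting copies of these pairs, and an absorbing state $\bot$. A waiting copy of $(y,i)$ waits until the step recorded in $y$, and then becomes $(y,i)$. Tags never change. At level $j$, a tag is a *relay* if it lies in $\mathcal T_j$, and a *sink* otherwise.

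The transitions are as follows, and all rewards not listed are zero.

- At the start, action 1 enters the first gate, and action 0 leads to $\bot$.
- In a gate, action 1 advances, and action 0 leads to $\bot$ with reward $-1$.
- In a trial, let $J=R$ for a relay and $J=P$ for a sink. With probability $1/H$, either action leads to $\bot$ with a $\pm1$ reward of mean $\sigma r_J(y)$. Otherwise it draws from $J$ and advances.
- At a final position, either action leads to $\bot$ with reward $\sigma/H$.

The initial distribution has three parts.

- It puts mass $1/2$ on the start position, with a uniform tag from $\mathcal T_{-1}$.
- For each $h\le H$, it puts the measure $u_h(dy)/(4HG(y))$ on waiting copies of gate positions. We call this mass *injected*. At level $j$, its class is $\mathcal T_j$ with probability $1-1/(2H)$, and is otherwise uniform among $\mathcal T_{-1},\dots,\mathcal T_{j-1}$. The tag is uniform within its class.
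- The remaining mass, which is at least $1/4$, goes to $\bot$.

**Model error and realizability.** The model uses $\hat P$ in place of $J$, and is otherwise exact. It is the same for all instances. Mixing two laws with a common atom preserves (A3), because $\psi$ is concave and $\psi(v)\ge v$. So (A3) holds.

Backward induction using (10) gives $Q^*((y,i),a)=\sigma\bar V(y)$, including at waiting copies. The only exceptions are for action 0, which has value $0$ at the start and $-1$ in a gate. Thus $Q^*$ depends on the instance only through $\sigma$, and (A1) holds with two functions.

**Concentrability.** Outside $\bot$, the state occupancy of any policy is dominated by that of always choosing action 1. We bound the latter at gate positions, by densities relative to $u_h$. Tags are always uniform within each class, and only the classes $\mathcal T_{-1},\dots,\mathcal T_j$ occur at level $j$.

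Relays come only from injections into the current gate. Their density is at most $K/(4HG)\le1/(4G)$.

We claim that the total density of sinks is at most $B/G$, where $B=C/A\ge1$. At level 0 it is at most $3/4$. Suppose that a trial ends with product $\Lambda$, so that the new weight is $G'=G\min(\Lambda,C)/A$. The likelihood of its draws under $P$, relative to $R$, is $1/\Lambda$. The new sinks consist of former relays, former sinks and new injections. Their density is at most
$$\frac1{4G}+\frac{B}{\Lambda G}+\frac1{4G'}\le\frac1{G'}\Big(\frac B4+\frac BA+\frac14\Big)\le\frac B{G'}.$$
This proves the claim.

Under $\pi_D$, injection at the current position gives each occurring class a density of at least $1/(8H^3G)$. The state occupancy ratio in gates is therefore at most $8H^3B=C/4$.

Leaving a gate costs $\pi_D$ a factor of 2, and actions have no effect in the trial or final position that follows. The state ratio there is at most $C/2$. Including the current action costs another factor of 2. At start states, waiting states and $\bot$, the state-action ratio is at most 8. So (A2) holds.

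**The value of the start position.** Draw an infinite sequence from $R$, and divide it into trials without stopping. For a completed trial, let $\bar\Lambda$ be the product of the capped factors $\min(\ell,C)$, and let $M=\min(\Lambda,C)\ge T$.

We have $\bar\Lambda\le\min(\Lambda,TC)\le M^{1+\beta}$. Also $A=T^\beta\le M^\beta$. Hence
$$M/A\ge M^{1-\beta}\ge\bar\Lambda^{\frac{1-\beta}{1+\beta}}.$$
An unfinished trial has capped product below $T$. After $k$ draws, therefore,
$$G\ge\big(W_k(C)/T\big)^{\frac{1-\beta}{1+\beta}}.$$
So with probability at least $\kappa$, the weight reaches $2n$ within $H-K^2$ draws.

Since each trial at least doubles the weight, this takes at most $K-2$ trials and $K-1$ gates. The start, the gates and the final position then use at most $K^2$ steps, so the final position is reached by step $H$. Accounting for killing and for the selection of $P$ in the mixed process,
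$$\bar V(\text{start})\ge\frac1H\Big(1-\frac1{2H}\Big)^H\Big(1-\frac1H\Big)^H\kappa\ge\frac\kappa{8H}.\tag{11}$$

**Indistinguishability.** First erase the tags from the data. Call an episode *revealing* if it is injected at a position with $G\ge2n$, or if it passes a whole gate that it entered from the start or from a trial. An episode is revealing with probability at most
$$\frac1{8n}+2^{-K}\le\frac1{4n}.$$

Any other episode visits no final position and at most one trial. It enters that trial after injection, as a sink with probability $1/(2H)$, so its draws follow the mixed process. If it exits during the trial, its reward has conditional mean zero by (10), and is therefore a fair sign.

The law of an episode, restricted to nonrevealing outcomes, thus does not depend on $\sigma$. The two laws of the $n$ erased episodes are within total variation $1/4$.

Now choose the partition uniformly at random. Restore the tags, and add one fresh test tag drawn uniformly from $\mathcal T_{-1}$. Each tag can be generated by applying a common random bijection to its class and an independent uniform index in $\{1,\dots,N\}$.

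The $n+1$ indices are distinct with probability at least $3/4$. On that event, the tags form a uniform tuple of distinct tags, independent of the erased episodes. Hence the data and test tag have laws within total variation $1/2$ under the two signs.

Let $X$ be the probability that the returned policy chooses the wrong action at the start, for a uniform tag in $\mathcal T_{-1}$. The correct action determines $\sigma$. Le Cam's testing inequality therefore gives $\mathbb EX\ge1/4$ on some instance. As $X\le1$, it follows that $\Pr(X\ge1/8)\ge1/7$. The suboptimality is at least $X\bar V(\text{start})/2$, and (11) completes the proof. ∎

### A.3 Proof of Corollary 4.3

Fix $\xi\in(0,1)$. By Lemma B.4,
$$D(\bar C)\le D+\Pr(\ell\ge C)\log H\le\Big(1+\frac{\log H}{\log C-1}\Big)D\le(1+\beta^2)D.$$
Use (3) with $\delta=0.1$, $s=\xi/\log\bar C$ and
$$n=\big\lceil\exp\big((1+7\xi)(1+\beta^2)HD\big)\big\rceil.$$
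We have $2s\bar C^s\log\bar C\le6\xi$ and $\log(\bar CL)=o(HD)$. The right side of (3) is therefore at most
$$H^2\sqrt{\log n}\,\exp\big(-\Omega(\xi^2HD/\log\bar C)\big)=H^{-\omega(1)}.$$

For the lower bound, take $n=\lfloor\exp((1-\xi)\frac{1-\beta}{1+\beta}HD)\rfloor$. Then $K^2=o(H)$. By Lemma B.4, $\log W_{H-K^2}(C)$ has mean $(1-o(1))HD$ and variance at most $4HD\log C=o((HD)^2)$.

The logarithm of the threshold defining $\kappa$ is at most $(1-\xi+o(1))HD$. Chebyshev's inequality gives $\kappa\to1$. Theorem 4.2 then rules out accuracy $H^{-2}$ with probability $0.9$.

Letting $\xi\to0$ proves both bounds. ∎

### A.4 Proof of Proposition 4.4

Use the construction of Appendix A.2 with $\psi\equiv1$. Then $W_k(C)=C^k$. The threshold defining $\kappa$ is at most $C\cdot8^K\le C^{H-K^2}$, so $\kappa=1$.

A relay completes its trial at the first draw, and a sink never completes one. Replace the model by one that predicts $R$ at the first step of a trial and $P$ at later steps. It is wrong at most once per episode, namely when a sink begins a trial. It is still common to all instances, so the lower bound is unchanged.

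Finally, multiply the initial distribution by $\epsilon$ and move the remaining mass to $\bot$. This preserves (A1) and (A2). It multiplies both suboptimality and the expected number of model errors by $\epsilon$. The new data can be simulated from the old, so the lower bound carries over. ∎

## B Useful lemmas

**Lemma B.1 (Uniform tests).** *Assume (A1), and let $b_h(x)=\mathbb E[\hat f_h(x)-r_h-V_{h+1}^{\hat f}(s_{h+1})\mid x_h=x]$, with $\hat f$ held fixed. With probability at least $1-\delta$, for all $h$ and all $S\in\mathcal G_h$,*
$$|\mu_h(\mathbf 1_Sb_h)|\lesssim\min\big(\mu_h(S),\ \tau\sqrt{\mu_h(S)}\big).$$

*Proof.* For a fixed step and ordered pair, the sets form a chain. Group them by the value of $\lfloor n\mu_h(S)\rfloor$. The intersection $S^-$ and union $S^+$ of each group satisfy $\mu_h(S^+\setminus S^-)\le1/n$.

Let $Y$ be either the constant 1 or the temporal-difference error of some $f\in\mathcal F$, so that $|Y|\le3$. Apply Bernstein's inequality to all the variables $\mathbf 1_{S^-}Y$ and $\mathbf 1_{S^+\setminus S^-}$. There are at most $12nH|\mathcal F|^3$ one-sided events. A union bound gives, for all $S$ and $Y$,
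$$|(\hat{\mathbb E}-\mathbb E)[\mathbf 1_SY]|\lesssim\tau\sqrt{\mu_h(S)}+\tau^2.$$

Taking $Y=1$ shows that $\sqrt{\hat\mu_h(S)}+\tau$ and $\sqrt{\mu_h(S)}+\tau$ agree up to constant factors. The temporal-difference error of $Q^*$ has conditional mean zero, so
$$\operatorname{score}(\hat f)\le\operatorname{score}(Q^*)\lesssim\tau.$$
Consequently $|\mu_h(\mathbf 1_Sb_h)|\lesssim\tau\sqrt{\mu_h(S)}+\tau^2$. This proves the claim when $\mu_h(S)\ge\tau^2$. Otherwise use $|b_h|\le3$. ∎

**Lemma B.2 (Quantile comparison).** *Under (A3), the true upper quantiles $q_x$ satisfy*
$$\int_{\varphi(v_0)}^1q_x(u)\,du\ \le\ m_h(x)\ \le\ \int_{v_0}^1q_x(v)\,\ell(v)\,dv.$$

*Proof.* Applying (A3) to the event $\{Z_{h+1}>q_x(v)\}$ gives $\hat q_x(\psi(v))\le q_x(v)$. Exchanging the two laws gives $q_x(\psi(v))\le\hat q_x(v)$. Therefore
$$q_x(\varphi(v))\le\hat q_x(\psi(v))\le q_x(v).$$
Integrate against $\ell(v)\,dv$ over $(v_0,1]$. On the left, substitute $u=\varphi(v)$, which is valid because $\varphi$ is nondecreasing and absolutely continuous. ∎

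**Lemma B.3 (Rearrangement).** *Let $\mu$ be a probability measure, and let $g$ and $w\ge0$ be bounded. There is a bounded $w^*\ge0$ with the following properties.*

1. *$\mu(w^*)=\mu(w)$ and $\mu(wg)\le\mu(w^*g)$.*
2. *$\mu(\Phi(w^*))\le\mu(\Phi(w))$ for every convex $\Phi$.*
3. *$w^*=\int_0^\infty a_t\,dt$, where $\mu(a_t)=\mu(w>t)$, and each $a_t$ is almost everywhere a convex combination of $\mathbf 1\{g>z\}$ and $\mathbf 1\{g\ge z\}$ for some $z$.*

*Proof.* Let $q_g$ and $q_w$ be the upper quantile functions under $\mu$. Draw $x\sim\mu$, and let $U$ be the rank of $g(x)$ with ties broken at random. Then $U$ is uniform and $g(x)=q_g(U)$. Set $w^*(x)=\mathbb E[q_w(U)\mid x]$, which has the same mean as $w$.

The Hardy–Littlewood inequality states that $\mu(wg)\le\int_0^1q_wq_g$, and this integral equals $\mu(w^*g)$. Jensen's inequality gives the second property. For the third, take $a_t(x)=\Pr(U<\mu(w>t)\mid x)$. ∎

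**Lemma B.4 (Capped ratios).** *Let $c\ge8$, $v\sim R$ and $X=\log\min(\ell(v),c)$. Then*
$$D(c)\ge(\log c-1)\Pr(\ell\ge c),\qquad \mathbb EX^2\le4D(c)\log c.$$
*Moreover, for $s\in(0,1]$,*
$$1\le\mathbb Ee^{sX}\le\exp\big(sD(c)(1+2sc^s\log c)\big).$$

*Proof.* Since $\mathbb E[1/\ell]\le1$, we have $D(c)\ge\mathbb E[X-1+1/\ell]$. Put $\zeta(y)=y-1+e^{-y}\ge0$. The integrand equals $\zeta(X)$ when $\ell<c$. Otherwise it is at least $\log c-1\ge\zeta(X)/2$. This proves the first inequality, and shows that $\mathbb E\zeta(X)\le2D(c)$.

The elementary bound $\zeta(y)\ge y^2/(2+\max(y,0))$ now gives
$$\mathbb EX^2\le2(2+\log c)D(c)\le4D(c)\log c.$$

Finally, $e^{sX}\le1+sX+s^2c^sX^2/2$ gives the upper bound on $\mathbb Ee^{sX}$. The lower bound follows from Jensen's inequality and $D(c)\ge0$. ∎
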